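\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Nearly Tight $T^2$ Lower Bound for Quantum AdaBoost at High Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum AdaBoost algorithm of Wang, Ma, Hsieh and Yung estimates the coefficients of $T$ given classifiers on $N$ examples with $\mathcal{O}(\sqrt N T^2)$ queries, against $\mathcal{O}(NT)$ classically. The extra factor $T$ pays for recomputing the weights in every round. We show that at high precision this factor cannot be avoided. Suppose that each round is to be carried out with precision $\epsilon\le 1/T$, that the weights occurring on the sample are at most $c$ times uniform, and that the weighted errors stay away from $0$ and $1$. If $c$ and $T$ exceed fixed powers of $\log(c/\epsilon)$, the quantum query complexity is $\sqrt c\,T^2/\epsilon$ up to polylogarithmic factors. For polylogarithmic $c$ and $N\approx1/\epsilon^2$, this matches $\sqrt N T^2$ up to $T\approx\sqrt N$, where the classical algorithm takes over. The proof has two parts. We prove a quantum lower bound for chasing pointers through the Fourier spectrum of a string. We then show that AdaBoost on a fixed list of classifiers can carry out such a chase, even when every coefficient is perturbed adversarially.
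\end{abstract}

\maketitle

\textit{Introduction---}
AdaBoost~\cite{FS97} combines weak classifiers $H_1,\dots,H_T$ into a weighted vote. In round $t$ it measures the error of $H_t$ under the current weights on the training sample, derives a coefficient from this error, and reweights the sample. A classical computer stores the $N$ weights and evaluates each classifier once on each example, for a total of $NT$ queries.

Wang, Ma, Hsieh and Yung~\cite{WMHY} replaced the average over the sample by quantum amplitude estimation. With precision $\epsilon$ and a bound $\hat c$ on the weights, their algorithm makes $\mathcal{O}(\hat cT^2/\epsilon)$ queries. At their sample size $N=\hat c^2/\epsilon^2$ this is $\mathcal{O}(\sqrt NT^2)$. The dependence on $T$ is worse than the classical one because the weights are never stored. Each use of a weight in round $t$ evaluates all earlier classifiers again. Later quantum boosting algorithms~\cite{AM20,IdW20,ACNW25} control the effect of estimation errors and also generate the classifiers, but they keep this recomputation.

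There is a good reason to suspect that it is wasteful. Cornelissen, Hamoudi and Jerbi~\cite{CHJ22} showed that $T$ bounded means, all specified in advance, can be estimated to precision $\epsilon$ with $\tilde{\mathcal{O}}(\sqrt T/\epsilon)$ evaluations of the random vector. Evaluating all classifiers on one example costs $T$ queries, so for small weights one might hope for $T^{3/2}/\epsilon$ in total. The lower bounds for one mean~\cite{NW99} and for a fixed list of means~\cite{CHJ22} do not exclude this, and we know of no earlier lower bound that does.

In this Letter we exclude it. Let $c$ bound the weights that occur on the sample. For $T\le1/\epsilon$, with $c$ and $T$ at least polylogarithmic and with weighted errors bounded away from $0$ and $1$, we show that the query complexity is $\tilde\Theta(\sqrt c\,T^2/\epsilon)$. In this range the dependence on the weight bound can be lowered to its square root, and every further gain is at most polylogarithmic. The lower bound allows the algorithm to query all classifiers from the start and to treat the rounds in any order or all together.

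\medskip
\textit{Approximate runs of AdaBoost---}
An instance consists of a sample $S$ of $N$ points with labels $y(x)\in\{\pm1\}$ and a list of deterministic classifiers $H_1,\dots,H_T$. Put $h_t(x)=H_t(x)y(x)$. A query returns the sign $h_t(x)$ and may be made in superposition over $t$ and $x$. The probabilistic classifiers of Ref.~\cite{WMHY} include this case, so our lower bound covers them as well.

Coefficients $\alpha_1,\dots,\alpha_{t-1}$ determine the weights and the weighted error
\begin{equation}
W^x_t=\frac1{Z_t}\exp\Big(-\sum_{i<t}\alpha_ih_i(x)\Big),\qquad
R_t=\frac1N\sum_{x:\,h_t(x)=-1}W^x_t ,
\end{equation}
where $Z_t$ makes the average weight equal to $1$. We call $\alpha_1,\dots,\alpha_T$ an \emph{$\epsilon$-run} if
\begin{equation}\label{eq:run}
\Big|\alpha_t-\frac12\ln\frac{1-R_t}{R_t}\Big|\le\epsilon\qquad\text{for all }t .
\end{equation}
Each round is thus accurate for the weights actually in use, which is the guarantee that estimation round by round provides. Exact AdaBoost is the $0$-run. As in Ref.~\cite{WMHY}, the list of classifiers is fixed, so $R_t$ may exceed $1/2$ and $\alpha_t$ may be negative.

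Fix a sufficiently small absolute constant $\rho>0$. An instance is \emph{$c$-smooth} at precision $\epsilon$ if $W_t^x\le c$ and $\rho\le R_t\le1-\rho$ for all $t$ and $x$, whenever the earlier coefficients obey Eq.~\eqref{eq:run}. The parameter $c$ plays the role that $\hat c$ has in the algorithm of Ref.~\cite{WMHY}: it bounds the quantity being averaged. That paper evaluates $\hat c$ as a maximum over all $2^T$ error patterns, which gives $\prod_t\max\{1/(2R_t),1/(2-2R_t)\}$. This product can be exponentially larger than every weight on the sample. Our bounds are in terms of $c$, and we claim no lower bound in terms of the product.

Throughout, $\Lambda=\lceil\log_2(c/\epsilon^2)\rceil$, and all implied constants are absolute.

\begin{thm}[Lower bound]\label{thm:lower}
Let $\Lambda$ be sufficiently large, $c\ge\Lambda^3$ and $\Lambda^{18}\le T\le1/\epsilon$. A quantum algorithm that outputs an $\epsilon$-run with probability at least $2/3$ on every $c$-smooth instance makes
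\begin{equation}
\Omega\Big(\frac{\sqrt c\;T^2}{\epsilon\,\Lambda^{29}}\Big)
\end{equation}
queries. This holds even if $N\le c/\epsilon^2$ and every classifier is correct on at least two thirds of the sample. The same bound holds for estimating the coefficients of exact AdaBoost on these instances to within $1/2$.
\end{thm}

The matching algorithm is that of Ref.~\cite{WMHY} with estimates of small relative error, as in Refs.~\cite{AM20,IdW20}. We include it for completeness.

\begin{thm}[Upper bound]\label{thm:upper}
For $\epsilon\le1$ and $T\ge2$, an $\epsilon$-run of a $c$-smooth instance can be found with probability at least $2/3$ using $\mathcal{O}(\sqrt c\,T^2\log(T)/\epsilon)$ queries.
\end{thm}

\begin{proof}
We maintain a number $\tilde Z_t\in[Z_t,2Z_t]$, starting from $\tilde Z_1=1$. With $\mathcal{O}(t)$ queries we can compute $h_t(x)$ and $Z_tW_t^x/(c\tilde Z_t)\in[0,1]$. The two means
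\[
a_\pm=\frac1N\sum_{x:\,h_t(x)=\pm1}\frac{Z_tW^x_t}{c\tilde Z_t}
\]
are at least $\rho/(2c)$. Amplitude estimation with $P$ iterations estimates a mean $a$ to within $2\pi\sqrt a/P+\pi^2/P^2$, with probability at least $8/\pi^2$~\cite{BHMT}. Take $P=\mathcal{O}(\sqrt c/\epsilon)$ and the median of $\mathcal{O}(\log T)$ trials. This gives estimates $\hat a_\pm$ of relative error $\epsilon/3$, except with probability $1/(3T)$. Then $\alpha_t=\frac12\ln(\hat a_+/\hat a_-)$ obeys Eq.~\eqref{eq:run}. The same estimates give $Z_{t+1}=c\tilde Z_t(a_+e^{-\alpha_t}+a_-e^{\alpha_t})$ to relative error $1/3$, and multiplying by $3/2$ gives $\tilde Z_{t+1}$. Summing over $t$ proves the bound.
\end{proof}

\textit{Fourier pointer chasing---}
To go beyond $T^{3/2}$ we need many means of the same data, each selected by the values of the previous ones. Let $n=2^k$. For a string $b$ of signs $b_u$, indexed by $u\in\{0,1\}^k$, write
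\[
\hat b(d)=\frac1n\sum_u\chi_d(u)b_u,\qquad \chi_d(u)=(-1)^{d\cdot u}.
\]
Given a parameter $G$, put $\eta=\sqrt{G/n}$ and $w=4k$. Let $L$ be the largest power of two that is at most $n/(16Gk^5)$.

A \emph{pointer} is a tuple $a=(a_1,\dots,a_w)$ of strings of $\log_2L$ bits, so it has $\kappa=w\log_2L$ bits in all. There are $w$ tables with $L$ entries each, and every entry is a pointer. The pointer $a$ \emph{selects} entry $a_l$ of table $l$, for each $l$. Let $a^1=0$, and let $a^{j+1}$ be the bitwise XOR of the $w$ entries selected by $a^j$.

The tables are stored in the spectrum of $b$. Give the pairs $(l,i)\in[w]\times[\kappa]$ distinct nonzero labels of $k-\log_2L$ bits. Bit $i$ of entry $a_l$ of table $l$ is encoded by $\sgn\hat b(d)$, where $d$ is $a_l$ followed by the label of $(l,i)$. Let $\mathcal D$ be the set of these frequencies. Under the promise
\begin{equation}\label{eq:promise}
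|\hat b(0)|\le1/2,\qquad |\hat b(d)|\ge\eta/4\quad\text{for all }d\in\mathcal D,
\end{equation}
define $F_m(b)\in\{\pm1\}$ to be the first bit of $a^{m+1}$, written as a sign.

\begin{thm}[Query complexity of the chase]\label{thm:chase}
Let $k$ be sufficiently large, $G\ge k^5$ and $2\le m\le\sqrt n/G^2$. Computing $F_m$ with bounded error takes $\Omega(m/(\eta k^3))$ quantum queries to $b$.
\end{thm}

The proof is in the appendix. It records what the algorithm knows in the Fourier basis of the tables, following Zhandry~\cite{Zha19} and the lower bounds for hash chains~\cite{CFHL21,BLZ21}. The input distribution is similar in spirit to those used for Forrelation~\cite{Aar10,RT19}. The difference from a hash chain is that every query to $b$ acts weakly on all table entries at once.

\medskip
\textit{Programming AdaBoost---}
The classifiers are fixed in advance, so the choice of the next Fourier coefficient has to be made by the weights themselves. We split the sample into a \emph{clock} and $r$ \emph{cells}. The clock has three parts $K_1,K_2,K_3$ of $N/12$ points each, and a sign $s(x)=\pm1$ divides every part into equal halves. For a cell $X$, let $\pi_X$ be the probability distribution on $X$ proportional to the current weights.

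An \emph{instruction} names at most three cells that it \emph{touches}, one of which, $X$, it \emph{reads}. It also specifies two functions $g,g'$ from the touched cells to $\{\pm1\}$. To execute it means to multiply the distribution of each touched cell by
\begin{equation}\label{eq:instr}
e^{-\zeta g(x)+\zeta'g'(x)},\qquad
\zeta,\zeta'=\artanh\Big(\tfrac12\E_{\pi_X}g\Big)+\mathcal{O}(\epsilon),
\end{equation}
and renormalize it. The numbers $\zeta,\zeta'$ are common to all touched cells. The distributions of the other cells do not change.

\begin{thm}[Execution of programs]\label{thm:machine}
Consider a sequence of $J\ge1$ instructions. Suppose that $N/\epsilon\le4^\Lambda$ and that $(\Lambda+r)J\epsilon$ is below a small absolute constant. There is a list of $\mathcal{O}((\Lambda+r)J)$ classifiers on which every $\epsilon$-run has the following properties.
\begin{enumerate}
\item[(i)] It executes the instructions in order, and each $\zeta$ is the coefficient of a prescribed round.
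\item[(ii)] All weighted errors lie in $[\rho,1-\rho]$.
\item[(iii)] All weights are at most $\max\{24,4Np\}$, where $p$ is the largest value of $\pi_X(x)$ at a moment when $X$ is read.
\end{enumerate}
Two classifiers per instruction have $h_t=g$ and $h_t=g'$ on the touched cells. Apart from this, the classifiers are constant on each cell and depend only on which cells the instructions read and touch.
\end{thm}

The clock uses the golden-ratio cycle of AdaBoost on three points, found by Rudin, Daubechies and Schapire~\cite{RDS04}. Multiplicative weights in games are already known to simulate computation~\cite{AFP22}. Our application needs in addition that the overhead is small, that the weights stay bounded, and that errors are tolerated in every round.

Theorem~\ref{thm:lower} combines these two results, as detailed in the appendix. Each bit $b_u$ is the OR of about $c$ majorities of about $T$ hidden bits, and so costs about $\sqrt c\,T$ queries. The first part of the program loads $b$ into the weights of one cell. The second part chases pointers through the spectrum of $b$ for about $T$ steps, with $\eta$ about $\epsilon$. The two costs, $\sqrt c\,T$ and $T/\epsilon$, multiply.

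\medskip
\textit{Discussion and Conclusion---}
Table~\ref{tab} compares the bounds. For polylogarithmic $c$, our range $T\le1/\epsilon$ is, up to polylogarithmic factors, the whole range $T\le\sqrt N$ in which the quantum bound of Ref.~\cite{WMHY} beats the classical one. At its upper end the quantum advantage is at most polylogarithmic in the worst case.

\begin{table}[h]
\caption{Query bounds with weight bound $c$. The second row has $c$ in place of $\hat c$. The last row assumes $c\ge\Lambda^3$ and $\Lambda^{18}\le T\le1/\epsilon$.}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
 & General $c$ & Polylogarithmic $c$, $N=c^2/\epsilon^2$\\
\hline
Classical & $\mathcal{O}(NT)$ & $\mathcal{O}(NT)$\\
Quantum, Ref.~\cite{WMHY} & $\mathcal{O}(cT^2/\epsilon)$ & $\mathcal{O}(\sqrt NT^2)$\\
Quantum, Theorem~\ref{thm:upper} & $\tilde{\mathcal{O}}(\sqrt c\,T^2/\epsilon)$ & $\tilde{\mathcal{O}}(\sqrt NT^2)$\\
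Quantum, Theorem~\ref{thm:lower} & $\tilde\Omega(\sqrt c\,T^2/\epsilon)$ & $\tilde\Omega(\sqrt NT^2)$\\
\hline
\end{tabular}
\end{table}

The lower bound concerns the task of Ref.~\cite{WMHY}, which is to compute the coefficients of AdaBoost. It does not apply to algorithms that may return any accurate classifier, such as those of Refs.~\cite{IdW20,ACNW25}. We leave open the complexity for $T\gg1/\epsilon$, and the case where $R_t<1/2$ is promised in every round. We have not optimized the powers of $\Lambda$.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:chase}}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section $o(1)$ refers to $k\to\infty$. Put
\[
D=|\mathcal D|=wL\kappa,\qquad
\tau=\Big\lfloor\frac1{16k^3\eta}\Big\rfloor,\qquad
q=(m-1)\tau,\qquad \Delta=8Gq .
\]
The hypotheses give $\sqrt n\ge2G^2$, hence $\tau\ge1$. Since $w\kappa\le16k^3$, we have
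\begin{equation}\label{eq:params}
D\eta^2\le k^{-2},\qquad \tau\eta w\kappa\le1,\qquad
\Delta+m\le 9Gm\tau\le\frac{9n}{16k^3G^{3/2}}\le\frac L{16}.
\end{equation}
The last step uses $L\ge n/(32Gk^5)$ and $\sqrt G\ge288k^2$. We show that $q$ queries do not suffice.

\medskip
\emph{The input distribution.}
Draw $\sigma\in\{\pm1\}^{\mathcal D}$ uniformly and regard it as the contents of the tables. Put $\theta_u=\eta\sum_{d\in\mathcal D}\sigma_d\chi_d(u)$. Given $\sigma$, draw the signs $b_u$ independently with means $\sin\theta_u$.

\begin{lem}\label{lem:plant}
With probability $1-o(1)$, the string $b$ obeys Eq.~\eqref{eq:promise} and $\sgn\hat b(d)=\sigma_d$ for all $d\in\mathcal D$.
\end{lem}

\begin{proof}
Expanding $\sin\theta_u=\mathrm{Im}\prod_d(\cos\eta+i\sigma_d\chi_d(u)\sin\eta)$ gives
\[
\E[\hat b(d)\mid\sigma]=\cos^D\!\eta\,\tan\eta\sum_{p\text{ odd}}(-\tan^2\eta)^{(p-1)/2}P_{d,p}(\sigma).
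\]
Here $P_{d,p}$ is the sum of $\prod_{d'\in I}\sigma_{d'}$ over the $p$-element sets $I\subseteq\mathcal D$ whose XOR is $d$. The prefactor is $(1+o(1))\eta$ by Eq.~\eqref{eq:params}. The term $p=1$ equals $\sigma_d$ for $d\in\mathcal D$ and vanishes for $d=0$.

The polynomial $P_{d,p}$ has at most $D^{p-1}$ monomials. Hypercontractivity~\cite{OD14} states that $\|P\|_{2k}\le(2k-1)^{p/2}\|P\|_2$ for every polynomial $P$ of degree $p$ in uniform signs. The terms with $p\ge3$ therefore have total $L^{2k}$ norm at most
\[
\sqrt{2k}\sum_{p\ge3}(2kD\tan^2\eta)^{(p-1)/2}=\mathcal{O}(k^{-1/2}).
\]
By Markov's inequality, their sum exceeds $1/4$ in absolute value with probability at most $n^{-2}$. By Hoeffding's inequality, $\hat b(d)$ differs from its conditional mean by more than $\eta/4$ with probability at most $2e^{-G/32}$. A union bound over $\mathcal D\cup\{0\}$ finishes the proof.
\end{proof}

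\emph{The state as a function of the tables.}
Take a unitary algorithm with $q$ phase queries $\ket u\mapsto b_u\ket u$, where an extra index allows a query to act trivially. Adjoin $n$ qubits in the state $\ket{0^n}$, with Pauli operators $\mathsf X_u,\mathsf Y_u,\mathsf Z_u$. In every query, replace the number $b_u$ by the operator
\begin{equation}\label{eq:beta}
\beta_u=\sin\theta_u\,\mathsf Z_u+\cos\theta_u\,\mathsf X_u=\mathsf X_ue^{-i\theta_u\mathsf Y_u}.
\end{equation}
These operators commute and have eigenvalues $\pm1$. In the state $\ket{0^n}$ their values are independent with means $\sin\theta_u$. The distribution of the output given $\sigma$ is therefore unchanged.

Let $\psi_t(\sigma)$ be the state after $t$ queries and the unitary that follows them. We treat $\psi_t$ as a vector-valued function of $\sigma$, with norm $\|\psi\|^2=\E_\sigma\|\psi(\sigma)\|^2$. Let $\Pi$ be the projection onto functions of degree at most $\Delta$ in $\sigma$.

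\begin{lem}\label{lem:degree}
For $t\le q$ we have $\|(1-\Pi)\psi_t\|\le n^{-2}$.
\end{lem}

\begin{proof}
The state of the original algorithm has the form $\sum_{|I|\le t}v_I\prod_{u\in I}b_u$, and $\|v_I\|\le1$ by Parseval's identity. Substitute $\beta_u$ for $b_u$ and expand the sines and cosines into exponentials. Then $\psi_t$ is a sum of at most $(2n+1)^q$ terms, each a fixed vector of norm at most $1$ times a function
\[
\exp\Big(i\sum_{u\in I}\pm\theta_u\Big)=\prod_{d\in\mathcal D}(\cos\omega_d+i\sigma_d\sin\omega_d),
\qquad \omega_d=\eta\sum_{u\in I}\pm\chi_d(u).
\]
Orthogonality of characters gives $\sum_d\omega_d^2\le\eta^2n|I|\le Gq$. The part of this function of degree above $\Delta$ thus has squared norm at most
$2^{-\Delta}\prod_d(\cos^2\omega_d+2\sin^2\omega_d)\le2^{-\Delta}e^{Gq}$.
Hence $\|(1-\Pi)\psi_t\|\le(2n+1)^q\,2^{-4Gq}e^{Gq/2}\le2^{-2Gq}\le n^{-2}$.
\end{proof}

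\emph{Measuring progress.}
Revealing the entries selected by $a^1,\dots,a^{j-1}$ partitions the cube of all $\sigma$ into subcubes, which we say have \emph{level} $j$. On such a subcube $a^j$ is constant, and at most $j-1$ entries of each table are fixed. Expand a function on the subcube into monomials in the free bits. Call an entry \emph{occupied} in a monomial if the entry is fixed or one of its bits appears in the monomial.

We define two orthogonal projections, acting separately on each subcube of level $j$. The projection $A_j$ keeps the monomials in which at least $w/2$ of the entries selected by $a^j$ are occupied. The projection $B_j$ keeps those in which all $w$ are occupied.

\begin{lem}\label{lem:slow}
If $\mathcal V$ is a segment of the algorithm with $\tau$ queries, then $\|B_j\mathcal V(1-A_j)\|\le n^{-2}$.
\end{lem}

\begin{proof}
The segment acts pointwise in $\sigma$, so we may work on one subcube of level $j$. By Eq.~\eqref{eq:beta}, a query is a fixed unitary times $\exp(-i\eta\sum_d\sigma_dE_d)$. The operators $E_d=\sum_u\chi_d(u)\ket u\bra u\otimes\mathsf Y_u$ commute and have norm $1$. In each query, split off the factor that contains the $w\kappa$ bits of the selected entries, and expand that factor in its Taylor series.

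For every $\sigma$, the terms of $\mathcal V$ of total order $p$ have norm at most $(\tau\eta w\kappa)^p/p!\le1/p!$. A term of order at most $w/2$ occupies at most $w/2$ further selected entries. It therefore maps the range of $1-A_j$ into the kernel of $B_j$. The remaining terms have norm at most $\sum_{p>2k}1/p!\le n^{-2}$.
\end{proof}

\begin{lem}\label{lem:fresh}
For $j<m$ we have $\|A_{j+1}(1-B_j)\Pi\|\le\sqrt w\,n^{-2}$.
\end{lem}

\begin{proof}
Let $\phi$ have degree at most $\Delta$, and restrict it to a subcube of level $j$. Restriction does not increase the degree. Sort the monomials of $(1-B_j)\phi$ by the first table $l$ whose selected entry is unoccupied. This gives an orthogonal decomposition $\sum_l\phi_l$. If $\phi_l\ne0$, the selected entry of table $l$ is free and $\phi_l$ does not depend on it.

Fix any values of the other selected entries. As the selected entry of table $l$ varies, we run through subcubes of level $j+1$. On all of them $\phi_l$ is the same polynomial in the same free bits, while $a^{j+1}$ is uniformly distributed. A monomial of this polynomial occupies at most $\Delta+m\le L/16$ entries of each table. The probability that $a^{j+1}$ selects at least $w/2$ occupied entries is thus at most $2^w16^{-w/2}=n^{-4}$. Parseval's identity gives $\|A_{j+1}\phi_l\|\le n^{-2}\|\phi_l\|$. Finally, $\sum_l\|\phi_l\|\le\sqrt w\,\|\phi\|$.
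\end{proof}

The three lemmas give
\[
\|A_{j+1}\psi_{j\tau}\|\le\|B_j\psi_{j\tau}\|+(\sqrt w+1)n^{-2}
\le\|A_j\psi_{(j-1)\tau}\|+(\sqrt w+2)n^{-2}.
\]
Since $\psi_0$ is constant, $A_1\psi_0=0$. Hence $\|A_m\psi_q\|=o(1)$.

Let $\mathcal M$ be the $\pm1$-valued output observable. Let $f(\sigma)$ be the first bit of $a^{m+1}$ as a sign, and put $\phi=(1-A_m)\psi_q$. Consider a subcube of level $m$ on which $w_0$ of the selected entries are fixed. There $f$ is, up to sign, a monomial that involves all $w-w_0$ free selected entries. Each monomial of $\phi$ involves fewer than $w/2-w_0$ of them. So each monomial of $\bra{\phi(\sigma)}\mathcal M\ket{\phi(\sigma)}$ involves fewer than $w-w_0$, and this function is orthogonal to $f$. It follows that
\[
\big|\E_\sigma\, f(\sigma)\bra{\psi_q(\sigma)}\mathcal M\ket{\psi_q(\sigma)}\big|\le2\|A_m\psi_q\|=o(1).
\]
By Lemma~\ref{lem:plant}, an algorithm that computes $F_m$ with probability $2/3$ would make the left side at least $1/3-o(1)$. More than $q=\Omega(m/(\eta k^3))$ queries are therefore needed. \qed

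%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:machine}}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Call $\mu(E)=\frac1N\sum_{x\in E}W^x_t$ the \emph{mass} of a set $E$. Write $\approx$ for equality up to a factor $1+\mathcal{O}(\epsilon)$. Consider a round of an $\epsilon$-run whose classifier errs on a set $E$ of mass $R$. It multiplies the weights in $E$ by a common factor $\approx1/(2R)$, and the other weights by a common factor $\approx1/(2-2R)$. Afterwards $\mu(E)\approx1/2$, and no weight has dropped by more than a factor $\approx2$.

\medskip
\emph{Moving a cell.}
We define two moves that change the mass of a cell $X$. During a move, all other cells are classified in the same way as $K_1$. In the next two lemmas they are counted as part of $K_1$, so that there are only four masses.
\begin{itemize}
\item To \emph{lower} $X$ for $\ell$ cycles, use the error sets $K_1,K_2,K_3$ in this order, $\ell$ times.
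\item To \emph{raise} $X$ for $\ell$ cycles, use the error sets $K_1\cup X$, $K_2\cup X$, $K_3\cup X$ in this order, $\ell$ times. Then use the error set $X$ once.
\end{itemize}
Neither move changes the distribution inside any cell or any clock part.

\begin{lem}\label{lem:lower}
Suppose that all four masses are $\Omega(1)$, and lower $X$ for $\ell\ge2$ cycles. Then $R$ and $1-R$ are $\Omega(1)$ in every round. At the end $\mu(X)=e^{-\Theta(\ell)}$, $\mu(K_3)\approx1/2$ and $0.49\le\mu(K_1)/\mu(K_2)\le0.68$.
\end{lem}

\begin{proof}
Each clock part starts with mass $\Omega(1)$ and returns to mass $\approx1/2$ in every third round. All three thus keep mass $\Omega(1)$, which bounds $R$ and $1-R$ from below.

Now rescale the masses so that each round changes only its error set. Then $X$ keeps its initial mass $\xi$. Let $k_t$ be the mass given to the error set in round $t$, and let $k_{-1},k_0$ be the initial masses of $K_2,K_3$. We have
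\[
k_t\approx k_{t-1}+k_{t-2}+\xi ,
\]
and the total mass after round $t$ is $\approx2k_t$. For $t\ge2$ the recursion at $t-1$ gives $k_{t-2}+\xi\le(1+\mathcal{O}(\epsilon))k_{t-1}$, so $k_t\le2.01k_{t-1}$. For $t\ge3$ this in turn gives $k_t\ge1.49k_{t-1}$. The claims follow, because at the end $\mu(X)\approx\xi/(2k_{3\ell})$ and $\mu(K_1)/\mu(K_2)=k_{3\ell-2}/k_{3\ell-1}$.
\end{proof}

\begin{lem}\label{lem:raise}
Suppose that $\mu(X)\le1/16$, $\mu(K_3\cup X)\approx1/2$ and $1/3\le\mu(K_1)/\mu(K_2)\le1$. Raise $X$ for $\ell$ cycles, where $\ln(1/\mu(X))\le\ell\le1/\epsilon$. Then $R$ and $1-R$ are $\Omega(1)$ in every round. At the end $\mu(X)\approx1/2$ and each clock part has mass $\Omega(1)$.
\end{lem}

\begin{proof}
Before a round of one of the cycles, let $\xi=\mu(X)$. Let $\mu_1,\mu_2,\mu_3$ be the masses of the clock parts, in the order in which they will next be used. Then $\mu_1+\mu_2\approx\mu_3+\xi\approx1/2$. Suppose that $\xi\le1/16$ and $\mu_1/\mu_2\in[1/3,1]$. Up to $\mathcal{O}(\epsilon)$,
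\[
\mu_1\in[\tfrac18,\tfrac14],\qquad \mu_2\in[\tfrac14,\tfrac38],\qquad
\mu_3\in[\tfrac7{16},\tfrac12],\qquad R=\mu_1+\xi\in[\tfrac18,\tfrac5{16}].
\]
So the round multiplies $\xi$ by at least $3/2$. The ratio for the next round is $\mu_2/\mu_3$, which again lies in $[1/3,1]$. Since $(3/2)^3>e$, the mass $\xi$ exceeds $1/16$ within $\ell$ cycles. When this first happens, all four masses are at least $1/17$.

Each remaining round of the cycles multiplies the product of the four masses by a factor $\approx(4R(1-R))^{-2}\ge1$. There are at most $3/\epsilon$ such rounds. The product, and hence each mass, therefore stays $\Omega(1)$. The last round brings $\mu(X)$ to $\approx1/2$ and reduces the other masses by at most a factor $\approx2$.
\end{proof}

Raising thus needs only a lower bound on $\mu(X)$, and its outcome $\mu(X)\approx1/2$ does not depend on earlier errors.

\medskip
\emph{The list of classifiers.}
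Let $C$ be a large constant. We begin by lowering the union of all cells, treated as one cell, for $C(\Lambda+J)$ cycles. For each instruction, extend $g$ and $g'$ by $+1$ on the untouched cells, and perform four steps.
\begin{enumerate}
\item Raise the cell $X$ that is read. If it was last lowered for $\ell$ cycles, use $C\ell$ cycles.
\item Use one round with $h_t=s$ on the clock and $h_t=g$ on the cells. Call its coefficient $\zeta$.
\item Lower $X$ for $C(\Lambda+\nu)$ cycles. Here $\nu$ is the number of later instructions that touch $X$ before it is next read, or before the program ends.
\item Use one round with $h_t=s$ on the clock and $h_t=g'$ on the cells. Call its coefficient $-\zeta'$.
\end{enumerate}
The numbers $\nu$ sum to at most $3J$. At most $\min\{r,J\}$ cells are raised from the initial lowering. The total number of rounds is therefore $\mathcal{O}((\Lambda+r)J)$, which is at most $1/\epsilon$ by hypothesis.

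\medskip
\emph{Correctness.}
Call a cell \emph{low} from the end of a lowering until the start of its next raising. We prove three statements together, by induction along the run.
\begin{enumerate}
\item[(a)] A low cell $X'$ that was lowered for $\ell$ cycles satisfies $e^{-\mathcal{O}(\ell)}\le\mu(X')/\mu(K_1)\le\epsilon/N$, with an implied constant independent of $C$.
\item[(b)] The distribution inside each clock part is proportional to $e^{z_0s(x)}$, with the same $z_0$ for all three parts. Between instructions, $z_0=\mathcal{O}(\epsilon)$.
\item[(c)] The hypotheses of Lemmas~\ref{lem:lower} and~\ref{lem:raise} hold at the start of the respective moves.
\end{enumerate}

For (a), the ratio starts at $e^{-\Theta(\ell)}$ by Lemma~\ref{lem:lower}. After the initial lowering this also uses that each cell holds at least a fraction $1/N$ of their union. Moves of other cells leave the ratio exactly unchanged. Steps 2 and 4 each change its logarithm by $\mathcal{O}(1)$, because their coefficients are bounded, as computed below. If $X'$ is untouched, the two steps together multiply the ratio by $e^{\zeta'-\zeta}\cosh z_0^{\rm old}/\cosh z_0^{\rm new}=e^{\mathcal{O}(\epsilon)}$. So while $X'$ is low and is touched $\nu$ times, the logarithm moves by $\mathcal{O}(1+\nu+J\epsilon)$. For large $C$ this proves (a). In particular, the low cells have total mass at most $\epsilon$.

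For (b), only steps 2 and 4 change $z_0$, and they treat the three parts alike. The exact coefficient of a round is $\artanh(\E_\mu h_t)$. At step 2 we have $\mu(X)\approx1/2$, and both the clock and the low cells contribute $\mathcal{O}(\epsilon)$ to the mean. Hence $\E_\mu h_t=\frac12\E_{\pi_X}g+\mathcal{O}(\epsilon)$, and $\zeta$ is as in Eq.~\eqref{eq:instr}. After this step $z_0=-\zeta+\mathcal{O}(\epsilon)$. At step 4 all cells are low, so $\E_\mu h_t=\tanh z_0+\mathcal{O}(\epsilon)$ and $-\zeta'=z_0+\mathcal{O}(\epsilon)$. This gives Eq.~\eqref{eq:instr} for $\zeta'$. It also resets $z_0$ to $\mathcal{O}(\epsilon)$, with a constant that does not depend on earlier rounds. In both steps $1/5\le R\le4/5$.

For (c), the four masses are $\Omega(1)$ at the start of the run. They are also $\Omega(1)$ after step 2, by Lemma~\ref{lem:raise}. So Lemma~\ref{lem:lower} applies to every lowering. Step 4 multiplies the masses of the three clock parts by a common factor, and the cells have total mass at most $\epsilon$ before and after it. The conclusion of Lemma~\ref{lem:lower} about the clock therefore still holds, up to $\mathcal{O}(\epsilon)$, when the next raising starts. By (a), $C\ell$ cycles are enough for that raising.

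The distributions inside the cells change only in steps 2 and 4, where they receive the factor in Eq.~\eqref{eq:instr}. This proves (i), and the bounds on $R$ above prove (ii). For (iii), each half of a clock part has $N/24$ points of equal weight, so these weights are at most $24$. During the initial lowering, the $3N/4$ points of the cells have equal weights. Weights in low cells are at most $1$ by (a). Finally, step 2 increases $\pi_X$ pointwise by at most a factor $e^{2|\zeta|}\le4$, so the weights in the cell being read are at most $4Np$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:lower}}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\emph{The hard function.}
Let $n=2^k$ be the largest power of two that is at most $1/\epsilon^2$. Then $k\le\Lambda$, and $k$ is large because $1/\epsilon\ge\Lambda^{18}$. Put
\[
G=\Lambda^8,\qquad m=\lfloor T/\Lambda^{17}\rfloor,\qquad U=\lfloor c/\Lambda^2\rfloor ,
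\]
and let $M$ be the largest odd integer that is at most $T/\Lambda^4$. Theorem~\ref{thm:chase} applies, with $\eta=\Theta(\Lambda^4\epsilon)$.

The input consists of strings $Y^{u,i}\in\{\pm1\}^M$ for $u\in\{0,1\}^k$ and $i\in[U]$. Each string is promised to have sum $+1$ or $-1$, and we call it \emph{live} if the sum is $+1$. For each $u$, at most one string is live. Put $b_u=+1$ if there is one and $b_u=-1$ otherwise. The string $b$ is promised to obey Eq.~\eqref{eq:promise}, and the task is to compute $F_m(b)$.

Bounded-error quantum query complexity satisfies $Q(f\circ g)=\Theta(Q(f)Q(g))$ for partial Boolean functions $f$ and $g$~\cite{HLS07,LMRSS,Kim13}. Deciding whether a string is live takes $\Omega(M)$ queries~\cite{NW99}. Deciding whether none or one of $U$ bits is set takes $\Omega(\sqrt U)$ queries~\cite{BBBV}. The task therefore takes
\begin{equation}\label{eq:total}
\Omega\Big(\frac m{\eta k^3}\,\sqrt U\,M\Big)=\Omega\Big(\frac{\sqrt c\;T^2}{\epsilon\,\Lambda^{29}}\Big)
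\end{equation}
queries. We reduce it to finding an $\epsilon$-run.

\medskip
\emph{Randomizing the strings.}
The reduction first permutes the coordinates of each string, uniformly and independently. This costs no queries and does not change $b$. It prevents the errors of a run from adding up to a false Fourier coefficient. For $b_u=+1$, write $Y^u$ for the live string at $u$. These strings are now independent copies of a uniformly random live string $Y$.

\begin{lem}\label{lem:drift}
With probability at least $1-1/n$, the following holds simultaneously for all $d\ne0$ and all $\delta\in[-1/M,1/M]^M$:
\[
\sum_{u:\,b_u=+1}\chi_d(u)\,e^{\delta\cdot Y^u}=\frac n2\,\hat b(d)\,\E e^{\delta\cdot Y}+\mathcal{O}(\sqrt{kn}).
\]
\end{lem}

\begin{proof}
For fixed $\delta$, the first term on the right is the expectation of the left side. For $I\subseteq[M]$, put
\[
\Xi_{d,I}=\sum_{u:\,b_u=+1}\chi_d(u)\Big(\prod_{j\in I}Y^u_j-\E\prod_{j\in I}Y_j\Big).
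\]
This is a sum of at most $n$ independent, centered, bounded variables. Hoeffding's inequality gives $\|\Xi_{d,I}\|_k=\mathcal{O}(\sqrt{kn})$. Since $e^{\delta\cdot Y}=\prod_j(\cosh\delta_j+Y_j\sinh\delta_j)$, the deviation from the expectation is, for every $\delta$, at most
\[
\Xi_d=\sum_I\sinh^{|I|}(1/M)\cosh^{M-|I|}(1/M)\,|\Xi_{d,I}| .
\]
The coefficients sum to $e$, so $\|\Xi_d\|_k=\mathcal{O}(\sqrt{kn})$. By Markov's inequality, $\Xi_d>4\|\Xi_d\|_k$ has probability at most $4^{-k}=n^{-2}$. Take a union bound over $d$.
\end{proof}

Assume this event from now on. Everything below holds for every $\epsilon$-run.

\medskip
\emph{The sample.}
The \emph{data cell} has the $N_0=nU(k+1)$ points $x=(u,i,v)$, where $v\in\{0,\dots,k\}$. There are $r_0=\mathcal{O}(\Lambda^2)$ further cells called \emph{registers}. Each has $2\lfloor N_0/(2r_0)\rfloor$ points and is divided into equal halves by a sign $s$. Each clock part has $2N_0$ points. One \emph{idle} cell, which no instruction touches, brings the total to $N=24N_0\le c/\epsilon^2$. It holds at least two thirds of the sample. All labels are $+1$.

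\medskip
\emph{Computing with registers.}
The distribution of a register will always be proportional to $e^{zs(x)}$. We call $z$ its \emph{value}; initially $z=0$. Put
\[
\Phi(z)=2\artanh\big(\tfrac12\tanh z\big)=\ln\frac{3e^{2z}+1}{e^{2z}+3}.
\]
This function is odd and increasing. It is concave for $z\ge0$, with $\Phi'(0)=1$ and $\Phi(1)>0.8$. For $z\ge0$ we thus have
\begin{equation}\label{eq:Phi}
0.8\min\{z,1\}\le\Phi(z)\le z,\qquad 0\le\ln3-\Phi(z)\le3e^{-2z}.
\end{equation}
Equation~\eqref{eq:instr} provides three operations, each a single instruction.
\begin{itemize}
\item \emph{Add or subtract $X$.} Read the register $X$, with $g=g'=s$ on $X$ and $g'=-g=\pm s$ on another register $X'$. Then $z_{X'}$ changes by $\pm\Phi(z_X)+\mathcal{O}(\epsilon)$, and $z_X$ changes by $\mathcal{O}(\epsilon)$.
\item \emph{Add or subtract a constant.} Do the same with $g=g'=1$ on a spare register $X$. Then $z_{X'}$ changes by $\pm\ln3+\mathcal{O}(\epsilon)$.
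\item \emph{Damp $X$.} Read $X$ with $g=s$ and $g'=-s$. Then $z_X$ becomes $z_X-\Phi(z_X)+\mathcal{O}(\epsilon)$.
\end{itemize}
All values below have size $\mathcal{O}(\Lambda)$. By Eq.~\eqref{eq:Phi}, damping a register $\mathcal{O}(\Lambda)$ times then \emph{clears} it, which means that its value becomes $\mathcal{O}(\epsilon)$.

We can also \emph{amplify} any value with $|z_X|\ge C'\epsilon$, where $C'$ is a large constant. By symmetry let $z_X>0$. Add $X$ to a cleared register $X'$, so that $z=\min\{z_X,z_{X'}\}\ge C'\epsilon/2$. Adding $X'$ to $X$ and then $X$ to $X'$ increases $z$ by at least $0.8\min\{z,1\}-\mathcal{O}(\epsilon)\ge\frac12\min\{z,1\}$. After a fixed number $\mathcal{O}(\Lambda)$ of repetitions, $z_X\ge2\Lambda$.

Say that a register \emph{holds} the sign $\beta$ if $\beta z\ge\Lambda$. Then $\Phi(z)=\beta\ln3+\mathcal{O}(\epsilon)$. An amplified register holds its sign until it is cleared, because at most $1/\epsilon$ readings change its value by $\mathcal{O}(1)$ in total. Given registers that hold $\beta_1$ and $\beta_2$, we can form $(1-\beta_1-\beta_2)\ln3+\mathcal{O}(\epsilon)$ in a cleared register and amplify it. This is a NAND gate. Constants and copies are made in the same way. Every Boolean gate thus costs $\mathcal{O}(\Lambda)$ instructions, and registers can be reused.

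\medskip
\emph{Loading the input.}
The program starts as follows. For each $j\in[M]$, it reads the spare register $\Lambda$ times, with $g=g'=1$ there and with $g'=-g=Y^{u,i}_j$ on the data cell. The distribution of the data cell is then proportional to
\begin{equation}\label{eq:load}
\lambda(x)=3^{\Lambda\sum_jY^{u,i}_j}\,e^{\delta\cdot Y^{u,i}},\qquad |\delta_j|=\mathcal{O}(\Lambda\epsilon)\le1/M,
\end{equation}
where $\delta$ depends on the run. No other instruction depends on the input.

\medskip
\emph{Tied registers.}
Some registers $V$ are \emph{tied} to a fixed sign function $\varphi_V$ on the data cell. Whenever an instruction has $(g,g')=(\pm s,\pm s)$ on $V$, it also has $(\pm\varphi_V,\pm\varphi_V)$ on the data cell, with the same two signs. Each instruction touches at most one tied register. After loading, the data cell is touched only in this way. Since $\zeta$ and $\zeta'$ are common to all touched cells, the distribution of the data cell is exactly proportional to
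\begin{equation}\label{eq:tied}
\lambda(x)\exp\Big(\sum_Vz_V\varphi_V(x)\Big).
\end{equation}
Clearing the tied registers therefore also removes the errors that these instructions have left in the data cell, up to $\mathcal{O}(\epsilon)$ per register.

Let $d\cdot u$ be the inner product over the integers. For $x=(u,i,v)$ we have
\[
2(d\cdot u-v)=\sum_{j=1}^kd_j\big(1-(-1)^{u_j}\big)-\sum_{j=1}^k\big(1-(-1)^{[v\ge j]}\big)
=\sum_{l=1}^{4k}\gamma_l\,\varphi_l(x).
\]
Here each $\gamma_l$ is either $1$ or a bit of $d$, and the sign functions $\varphi_l$ do not depend on $d$. We tie a register $V_{ll'}$ to each product $\varphi_l\varphi_{l'}$, and a register $V_0$ to $(-1)^v$.

\medskip
\emph{Reading a Fourier coefficient.}
Suppose that the bits of some $d\in\mathcal D$ are held in registers and that all tied registers are cleared. For each pair $l,l'$, compute the sign $2\gamma_l\gamma_{l'}-1$. Subtract it $\Lambda$ times from $V_{ll'}$, and subtract the constant $\Lambda$ times as well. The value of $V_{ll'}$ becomes $-2\Lambda\gamma_l\gamma_{l'}\ln3+\mathcal{O}(\Lambda\epsilon)$. By Eq.~\eqref{eq:tied}, the distribution $\pi$ of the data cell is now proportional to
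\begin{equation}\label{eq:selected}
3^{-\Lambda}\lambda(x)\;3^{-8\Lambda(d\cdot u-v)^2}\big(1+\mathcal{O}(\Lambda^3\epsilon)\big).
\end{equation}
If $Y^{u,i}$ is live and $v=d\cdot u$, this expression equals $e^{\delta\cdot Y^u}(1+\mathcal{O}(\Lambda^3\epsilon))\in[1/3,3]$. There are between $n/4$ and $n$ such points, by Eq.~\eqref{eq:promise}. At every other point it is at most $3\cdot9^{-\Lambda}$, and these points contribute at most $1$ in total. Hence $\max_x\pi(x)=\mathcal{O}(1/n)$, and Lemma~\ref{lem:drift} gives
\[
\E_\pi(-1)^v=\frac{\frac n2\,\hat b(d)\,\E e^{\delta\cdot Y}+\mathcal{O}(\sqrt{kn}+\Lambda^3\epsilon n)}{\Theta(n)} .
\]
The first term in the numerator has size $\Omega(\eta n)=\Omega(\Lambda^4\epsilon n)$ and dominates the error. So $\E_\pi(-1)^v$ has the sign of $\hat b(d)$ and size $\Omega(\Lambda^4\epsilon)$.

Now read the data cell with $g=g'=(-1)^v$. In the same instruction use $g=g'=s$ on $V_0$, and $g'=-g=s$ on a cleared target register. The target receives a value with the sign of $\hat b(d)$ and of size $\Omega(\Lambda^4\epsilon)$. Amplify it, and clear all tied registers. We have obtained a register that holds $\sgn\hat b(d)$. This took $\mathcal{O}(\Lambda^3)$ instructions, and their sequence does not depend on $d$.

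\medskip
\emph{The complete program.}
One step of the chase reads $w\kappa=\mathcal{O}(\Lambda^3)$ Fourier coefficients. Their frequencies consist of constants and bits of the current pointer. Their signs are accumulated by XOR gates into the next pointer. A step thus takes $\mathcal{O}(\Lambda^6)$ instructions. The two pointers, the tied registers and the work space need $\mathcal{O}(\Lambda^2)$ registers. After $m$ steps, a last instruction reads the register that holds $F_m(b)$, with $g=g'=s$. Its coefficient is
\begin{equation}\label{eq:answer}
\zeta=\tfrac12F_m(b)\ln3+\mathcal{O}(\epsilon).
\end{equation}

The program has $J=\mathcal{O}(M\Lambda+m\Lambda^6)$ instructions, so $(\Lambda+r)J=\mathcal{O}(T/\Lambda)$. Theorem~\ref{thm:machine} applies and yields at most $T$ classifiers. We pad the list to length $T$ by repeating the last one. The repeated rounds have $R\approx1/2$. They keep all weights within a factor $1+\mathcal{O}(\epsilon)$ of their earlier values, since each of them ends with the same error set at mass $\approx1/2$.

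A register always has $\max_x\pi_X(x)=\mathcal{O}(\Lambda^2/N)$. The data cell is read only in the state of Eq.~\eqref{eq:selected}. By Theorem~\ref{thm:machine}, all weights are therefore at most
\[
\mathcal{O}(\Lambda^2+N/n)=\mathcal{O}(\Lambda^2+c/\Lambda)\le c ,
\]
and the instance is $c$-smooth. Every classifier is constant on the idle cell, and we negate those that are wrong there. This negates the corresponding coefficients and changes no weight. It makes every classifier correct on at least two thirds of the sample.

Each sign $h_t(x)$ is either fixed or equal, up to a fixed sign, to one bit of the input. A query to the classifiers thus costs $\mathcal{O}(1)$ queries to the input. By Eq.~\eqref{eq:answer}, every $\epsilon$-run reveals $F_m(b)$ through the sign of one prescribed coefficient. An estimate of the exact coefficient to within $1/2$ reveals it too, because exact AdaBoost is an $\epsilon$-run and $\frac12\ln3>0.54$. An algorithm for either problem therefore computes $F_m(b)$ with probability at least $2/3-1/n$. A constant number of repetitions raises this above $2/3$, and Eq.~\eqref{eq:total} gives the theorem. \qed

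\end{document}
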